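\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Grow}{\mathsf{Grow}}
\newcommand{\Samp}{\mathsf{Sample}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

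\title{From Robustness and Privacy to Replicability in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators can be made differentially private, and private algorithms can be made replicable, meaning that they return the identical output when run on a fresh sample. The standard transformations for both steps take exponential time. In the second step the obstacle is correlated sampling, which to our knowledge had no efficient near-optimal implementation even for product distributions. We give one for every distribution on strings of length $T$ whose next-symbol probabilities are efficiently computable. Two parties whose distributions are at Hellinger distance $h$ disagree with probability $O(T^{\eta}h)$, in polynomial time for every fixed $\eta>0$. The optimal bound $O(h)$ takes quasi-polynomial time in general and polynomial time for product distributions. This gives efficient replicable versions of adaptive compositions of private mechanisms, and of the inverse-sensitivity mechanism with a tractable convex score. It also gives a polynomial-time black-box transformation from robust to replicable estimators in $\ell_2$ whose sample overhead is linear in the dimension, which is optimal up to logarithmic factors. As applications, we obtain a polynomial-time rounding scheme with the guarantee of ``spherical cubes'', and efficient replicable mean estimation at the information-theoretic rate.
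\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Robustness}, \emph{differential privacy} and \emph{replicability} are three ways of asking that a statistical algorithm not depend too strongly on its sample.

A \emph{robust} estimator stays accurate when an adversary replaces a $\tau$ fraction of the data. A \emph{differentially private (DP)} algorithm~\cite{DMNS06} has nearly the same output distribution on any two datasets that differ in one entry. A \emph{replicable} algorithm~\cite{ILPS22,GKM21}, run with the same coins on two independent samples, usually returns the very same output.

Statistically, the three notions are closely linked. Asi, Ullman and Zakynthinou~\cite{AUZ23} and, independently, Hopkins, Kamath, Majid and Narayanan~\cite{HKMN23} showed that the inverse-sensitivity mechanism turns any robust estimator into a private one. Bun et al.~\cite{BGH23} showed that any private algorithm for a statistical task can be made replicable at a quadratic cost in samples. The reverse directions are efficient: a replicable algorithm becomes private by a private vote among its runs~\cite{GKM21,BGH23}, and a private algorithm is already robust~\cite{DL09}.

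The two forward transformations take exponential time. Asi et al.\ ask when their transformation can be replaced by one that is both efficient and optimal. We take up this question for the step to replicability. That step rests on \emph{correlated sampling}: two parties who hold nearby distributions, and who share randomness but do not communicate, want to draw the same sample. The classical solution scans a shared random list of candidates until one is accepted, and in $d$ dimensions it scans $2^{\Omega(d)}$ of them. Handling one coordinate at a time is fast, but it loses a factor $\sqrt d$ in the probability of disagreement, and hence a factor $d$ in samples.

There were reasons to suspect that this loss is inherent. Under cryptographic assumptions, some efficient private algorithms have no efficient replicable counterpart~\cite{BGH23}. Even for mean estimation, Hopkins, Impagliazzo, Kane, Liu and Ye~\cite{HIKLY24} showed that an efficient replicable algorithm with optimal sample complexity is equivalent to an efficient tiling of $\R^d$ whose cells have nearly the surface area of a ball. Such tilings exist~\cite{KORW08}, but no efficient one was known.

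In this paper we show that the loss can be avoided whenever the distribution can be generated one symbol at a time with known probabilities.

\subsection{Our Contributions}

We work in the setting of~\cite{AUZ23}. A dataset $S$ consists of $n$ independent draws from a distribution $P$, and the goal is to estimate a statistic $\mu=\mu(P)\in\R^d$ in a norm $\|\cdot\|$.

\begin{definition}[$(\tau,\beta,\alpha)$-robust estimator]
An algorithm $\A$ is $(\tau,\beta,\alpha)$-robust for $P$ if, with probability at least $1-\beta$ over $S\sim P^n$ and its coins, $\|\A(S')-\mu\|\le\alpha$ for every $S'$ that differs from $S$ in at most $\tau n$ entries.
\end{definition}

\begin{definition}[$(\rho,\beta,\alpha)$-replicable estimator]
An algorithm $\A$ is $\rho$-replicable for $P$ if $\Pr[\A(S;r)\ne\A(S';r)]\le\rho$, where $S,S'\sim P^n$ and the coins $r$ are independent. It is $(\rho,\beta,\alpha)$-replicable if in addition $\Pr[\|\A(S;r)-\mu\|>\alpha]\le\beta$.
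\end{definition}

\mypar{Efficient correlated sampling.}
Our main result concerns distributions $p$ on strings of length $T$ for which the law of the next symbol, given any prefix, can be computed. We write $H$ for the Hellinger distance.

\begin{theorem}[Informal, Theorems~\ref{thm:sampler} and~\ref{thm:product}]\label{thm:main-informal}
For every $\eta\in(0,1]$ there is an algorithm that samples approximately from $p$ in time $T^{O(1/\sqrt\eta)}$ and satisfies, for all $p$ and $q$,
\[
\Pr_r[\Samp(p;r)\ne\Samp(q;r)]=O\big(T^{\eta}\cdot H(p,q)\big).
\]
The bound becomes $8H(p,q)$ in time $2^{O(\log^{3/2}T)}$, and in time $\poly(T)$ for product distributions.
\end{theorem}

No algorithm, efficient or not, can disagree with probability below the total variation distance, which can be of order $H(p,q)$. Coupling the symbols one at a time corresponds to $\eta=1/2$.

The idea is to postpone all hard decisions. Each hard decision costs a first-order term in the distance between $p$ and $q$, and these terms add up. So we keep a small population of weighted strings, and make one hard decision at the very end. To keep the population small we thin it at random, letting weights fade smoothly to zero. If the fading is spread over a window of width $W$ on the logarithmic scale, then about $e^W$ strings survive, and the squared Hellinger distance grows by a factor of only $1+O(1/W^2)$. We thin along a binary tree, so each symbol pays this factor $O(\log T)$ times.

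\mypar{From privacy to replicability.}
We call a private algorithm \emph{transparent} if it releases a private transcript one symbol at a time, with efficiently computable probabilities. Adaptive compositions of noise addition are of this kind.

\begin{theorem}[Informal, Theorem~\ref{thm:priv-to-rep}]
For every fixed $\eta>0$, a transparent $\eps$-DP algorithm on $n$ samples, with a transcript of length $T$, can be made $O(T^\eta\eps\sqrt n)$-replicable in polynomial time. It uses the same samples and has the same error.
\end{theorem}

Up to the factor $T^\eta$, this is the quadratic relation that~\cite{BGH23} obtain in exponential time.

\mypar{From robustness to replicability.}
We give two transformations. The first applies our sampler to the inverse-sensitivity mechanism. It works in any norm, needs no extra samples, and requires convex relaxations of the robust estimator like those used in~\cite{HKMN23} (Theorem~\ref{thm:inv-sens}). The second is fully black-box.

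\begin{theorem}[Informal, Theorem~\ref{thm:black-box}]
In $\ell_2$, any $(\tau,1/10,\alpha)$-robust estimator can be turned into one that is both $\rho$-replicable and $(\tau/10,\beta,4\alpha)$-robust. The transformation makes $O(d/\rho^2+\log(1/\beta))$ calls to the estimator, on disjoint samples, and takes polynomial additional time. If $\mu$ is $s$-sparse, then $s$ replaces $d$ at the cost of doubling the error.
\end{theorem}

Rounding one coordinate at a time needs about $d^2/\rho^2$ calls. By the lower bound of~\cite{HIKLY24}, the factor $d/\rho^2$ is optimal up to logarithms.

\mypar{Applications.}
We construct a polynomial-time randomized rounding of $\R^d$ to $\Z^d$ that moves each coordinate by less than $1$ and separates $x$ from $y$ with probability $O(\|x-y\|_2)$ (Corollary~\ref{cor:round}). This is the guarantee of the spherical cubes of Kindler, O'Donnell, Rao and Wigderson~\cite{KORW08}. We obtain polynomial-time replicable mean estimation from $O(d^2/(\alpha^2\rho^2))$ samples, which closes the gap between $d^2$ and $d^3$ left in~\cite{HIKLY24}. We also make any algorithm that asks $k$ adaptive statistical queries replicable in polynomial time, with a sample size that grows like $k^{1+2\eta}$ in place of $k^2$.

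\subsection{Related Work}

\mypar{Transformations between notions of stability.}
The link between robustness and privacy goes back to Dwork and Lei~\cite{DL09}. The transformations of~\cite{AUZ23,HKMN23} use the inverse-sensitivity mechanism~\cite{AD20}, an instance of the exponential mechanism~\cite{MT07}. They have been made efficient for particular tasks by sum-of-squares relaxations~\cite{HKMN23,ABMT25}. The cost of privatizing a black-box statistic is studied in~\cite{NRS07,SS25,BLMS26}. We do not improve the sample complexity of the step from robustness to privacy. The step from privacy to replicability, through correlated sampling, is due to~\cite{GKM21,BGH23,KKMV23}. Our contribution to it is the running time. There is no conflict with the cryptographic separation of~\cite{BGH23}, which concerns algorithms whose outputs can be sampled but whose probabilities need not be computable.

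\mypar{Correlated sampling and rounding.}
Correlated sampling is due to Broder, Kleinberg and Tardos, and Holenstein~\cite{Bro97,KT02,Hol07}. Its advantage over coordinatewise coupling on product distributions, measured by the Hellinger distance, underlies work on parallel repetition~\cite{Raz08,BHH08} and the construction of~\cite{KORW08}. These procedures take exponential time. Hopkins et al.~\cite{HIKLY24} save logarithmic factors over coordinatewise rounding in polynomial time, and obtain larger savings in relaxed models, for instance with preprocessing.

\mypar{Sources of our techniques.}
Pruning and splitting a weighted population is the basis of sequential Monte Carlo~\cite{AV94,Kit96}, including variants organized along a tree~\cite{LJN17}. The sine window that we place on the logarithm of a weight is the window that~\cite{KORW08} place on a coordinate. Using a binary tree to limit how often each symbol is charged resembles private continual counting~\cite{DNPR10,CSS11}. Our black-box transformation combines sample-and-aggregate~\cite{NRS07} with centered clipping~\cite{KHJ21}.

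\subsection{Organization}
Section~\ref{sec:background} collects definitions and facts about the Hellinger distance. Section~\ref{sec:sampler} presents the sampler. Section~\ref{sec:transformations} gives the transformations, and Section~\ref{sec:applications} applies them. Section~\ref{sec:future} lists open questions.

\section{Preliminaries and Background}\label{sec:background}

\paragraph{Additional Notation}
We write $B(v,R)$ for the closed ball with center $v$ and radius $R$, and $B(R)=B(0,R)$. Running times are in the real-number model: arithmetic, elementary functions and drawing a uniform number in $[0,1)$ have unit cost. A \emph{conditional oracle} for a distribution $p$ on $\Sigma^T$, with $\Sigma$ finite, maps each prefix $x$ to the law $p(\cdot\mid x)$ of the next symbol. On prefixes of probability zero it may return any fixed law.

A \emph{hash function} on $\{0,1\}^b$ is a map $h(z)=r_0+\sum_i r_iz_i \bmod 1$, with $r_0,\dots,r_b$ independent and uniform in $[0,1)$. Its values are uniform and pairwise independent.

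\subsection{Differential Privacy}

\begin{definition}[Differential privacy~\cite{DMNS06}]
An algorithm $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(S)\in E]\le e^{\eps}\Pr[\M(S')\in E]+\delta$ for all events $E$ and all \emph{neighboring} datasets $S,S'$, that is, datasets that differ in at most one entry. When $\delta=0$ we write $\eps$-DP.
\end{definition}

If a score $\sigma(S;t)$ changes by at most $1$ between neighboring datasets, then sampling $t$ with density proportional to $e^{-\eps\sigma(S;t)/2}$ is $\eps$-DP~\cite{MT07}.

\subsection{Hellinger Distance}

For distributions $p,q$ on a finite set, let
\[
H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .
\]
Then $H$ is a metric and $H^2\le\TV\le\sqrt2H$. If $p,q$ are laws of a pair whose first component has laws $p_1,q_1$, the definition gives
\begin{equation}\label{eq:chain}
H^2(p,q)=H^2(p_1,q_1)+\sum_x\sqrt{p_1(x)q_1(x)}\;H^2\big(p(\cdot\mid x),q(\cdot\mid x)\big).
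\end{equation}
In particular, if the laws of the $t$-th symbol have squared distance at most $h_t$ after every prefix, then $H^2(p,q)\le\sum_th_t$. We use the following standard facts.

\begin{lemma}\label{lem:hellinger}
Let $p_S$ be a distribution on a fixed finite set, for each dataset $S$ of size $n$.
\begin{enumerate}
\item[(a)] If sampling from $p_S$ is $(\eps,\delta)$-DP, then $H^2(p_S,p_{S'})\le\eps^2/2+2\delta$ for all neighbors $S,S'$.
\item[(b)] If $H(p_S,p_{S'})\le h$ for all neighbors, then $\E\,H(p_S,p_{S'})\le h\sqrt n$ for independent $S,S'\sim P^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a=p_S(x)\ge b=p_{S'}(x)$ and $a_0=\min(a,e^\eps b)$. Then
\[
(\sqrt a-\sqrt b)^2\le2(\sqrt a-\sqrt{a_0})^2+2(\sqrt{a_0}-\sqrt b)^2\le2(a-a_0)+a\eps^2/2 .
\]
The sum over such $x$ is at most $2\delta+\eps^2/2$, and the same holds for the remaining $x$ by symmetry.

(b) Let $S^{(i)}$ be $S$ with its $i$-th entry resampled. The Efron--Stein inequality, applied to each coordinate of $\sqrt{p_S}$, gives $\E\|\sqrt{p_S}-\sqrt{p_{S'}}\|_2^2\le\sum_i\E\|\sqrt{p_S}-\sqrt{p_{S^{(i)}}}\|_2^2$. Hence $\E H^2\le nh^2$, and Jensen's inequality finishes the proof.
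\end{proof}

\section{Efficient Correlated Sampling}\label{sec:sampler}

In this section we prove our main theorem. Throughout the paper, let
\[
\Lambda_\eta(T)=4(4T)^{\eta}.
\]

\begin{theorem}[Correlated sampling]\label{thm:sampler}
Let $\eta\in(0,1]$ and $\nu\in(0,1/4]$. Algorithm~\ref{alg:sample} takes a conditional oracle for a distribution on $\Sigma^T$ and coins $r$, and has the following properties for all $p$ and $q$.
\begin{enumerate}
\item[(a)] $\Pr_r[\Samp(p;r)=x]\le p(x)/(1-\nu)$ for every $x$. In particular, the output lies in the support of $p$, and its law is within total variation distance $\nu$ of $p$.
\item[(b)] $\Pr_r[\Samp(p;r)\ne\Samp(q;r)]\le\Lambda_\eta(T)\cdot H(p,q)$.
\item[(c)] The expected number of steps and oracle calls is $(2T)^{O(1/\sqrt\eta)}\poly(|\Sigma|)/\nu$.
\end{enumerate}
\end{theorem}

For $\eta=1/\log_2(4T)$, the factor in (b) is $8$ and the dependence on $T$ in (c) is $2^{O(\log^{3/2}(2T))}$.

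\subsection{Splitting a Weight}

We begin with the thinning step. It has two parameters, a width $W\ge2$ and a cap $\theta\in(0,1]$. Let
\[
K=\frac{e^W}{\theta},\qquad\gamma=\frac{4\pi^2}{W^2},\qquad
\phi(s)=\begin{cases}\sqrt{2/W}\,\sin(\pi s/W)&\text{if }0\le s\le W,\\0&\text{otherwise.}\end{cases}
\]
Then $\int\phi^2=1$ and $\int(\phi')^2=\pi^2/W^2$. Define
\[
f(u)=\frac{\phi(\ln(\theta u))^2}{u}\quad\text{for }u>0,
\]
and $f(u)=0$ for $u\le0$. The function $f$ is a probability density, it vanishes outside $[1/\theta,K]$, and $f\le2\theta/W\le\theta$.

Given $U\in[0,1)$, we \emph{split} a weight $v>0$ into the weights
\begin{equation}\label{eq:split}
v_j=f\Big(\frac{U+j}{v}\Big),\qquad j=0,1,2,\dots
\end{equation}
For $v=0$ all $v_j$ are zero. Note that $v_j\le\theta$, and that $v_j=0$ for $j>Kv$. A weight much smaller than $1/K$ usually disappears altogether.

\begin{lemma}[Splitting]\label{lem:split}
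Let $v,v'\ge0$ be split using the same uniform $U$. Then:
\begin{enumerate}
\item[(a)] $\E\sum_jv_j=v$, and the expected number of nonzero $v_j$ is at most $Kv$.
\item[(b)] $\Var\big(\sum_jv_j\big)\le\theta v$.
\item[(c)] $\E\sum_j\big(\sqrt{v_j}-\sqrt{v'_j}\big)^2\le(1+\gamma)\big(\sqrt v-\sqrt{v'}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $F\ge0$ we have $\E\sum_jF(U+j)=\int_0^\infty F$. This gives (a). If $v$ or $v'$ is zero then (c) follows from (a), so assume that both are positive.

For (b), note that $f(e^s/\theta)=\theta e^{-s}\phi(s)^2$ is log-concave in $s\in(0,W)$. So for each $y>0$ the set $\{u:f(u/v)>y\}$ is an interval, and it is empty for $y\ge\theta$. The number of points of $U+\Z$ in an interval exceeds its length by at most $1$. Integrating over $y\in(0,\theta)$ shows that $Y=\sum_jv_j$ satisfies $Y\le v+\theta$. Hence $\Var Y=\E[Y(Y-v)]\le\theta v$.

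For (c), let $s=\ln(v/v')$. Substituting $t=\ln(\theta u/v)$,
\[
\E\sum_j\sqrt{v_jv'_j}=\int_0^\infty\sqrt{f(u/v)f(u/v')}\,du=\sqrt{vv'}\int\phi(t)\phi(t+s)\,dt .
\]
The last integral equals $1-\frac12\|\phi-\phi(\cdot+s)\|_2^2$, which is at least $1-\frac12s^2\|\phi'\|_2^2$. Together with (a), this gives
\[
\E\sum_j\big(\sqrt{v_j}-\sqrt{v'_j}\big)^2\le\big(\sqrt v-\sqrt{v'}\big)^2+\sqrt{vv'}\,\frac{\pi^2s^2}{W^2}.
\]
Finally, $(\sqrt v-\sqrt{v'})^2=\sqrt{vv'}\,(e^{s/2}-2+e^{-s/2})\ge\sqrt{vv'}\,s^2/4$.
\end{proof}

\subsection{The Sampler}

Pad the strings with a fixed symbol to length $2^\ell<2T$. A \emph{block} is a dyadic interval of positions. A block $I$ with more than one position has two halves $I_L$ and $I_R$.

Splitting makes several copies of a string, and we tell them apart by tags $j\in\{0,\dots,\lceil K\rceil\}$. A \emph{label} for a block with one position is a symbol followed by a tag. A label for a larger block is a label for $I_L$, then a label for $I_R$, then a tag. A \emph{context} for $I$ is a concatenation of labels for the maximal blocks that precede $I$. We write $\str(z)$ for the string left after deleting the tags of $z$. A \emph{population} is a nonnegative function on the labels of a block, stored as a list of its nonzero entries.

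Each block $I$ has its own independent hash function $h_I$. All inputs to $h_I$ have the same format, so distinct inputs have distinct binary encodings.

\begin{algorithm}[t]
\caption{$\Grow(I,c)$}\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE Block $I$, context $c$, conditional oracle for $p$, hash functions
\IF{$I$ has one position}
\STATE Set $v(a)=p(a\mid\str(c))$ for each $a\in\Sigma$
\ELSE
\STATE Set $u=\Grow(I_L,c)$
\FOR{each $y$ with $u(y)>0$}
\STATE Set $u_y=\Grow(I_R,cy)$, and $v(yz)=u(y)\,u_y(z)$ for each $z$ with $u_y(z)>0$
\ENDFOR
\ENDIF
\FOR{each $z$ with $v(z)>0$}
\STATE Split $v(z)$ by~\eqref{eq:split} with $U=h_I(cz)$, and let $w(zj)$ be the $j$-th weight
\ENDFOR
\STATE Return $w$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Samp(p;r)$}\label{alg:sample}
\begin{algorithmic}[1]
\REQUIRE Conditional oracle for $p$, coins $r$, parameters $\eta,\nu$
\STATE Set $W=6/\sqrt\eta$, $\theta=1$ and $\kappa=\nu/(4T)$
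\FOR{rounds $1,2,\dots$}
\STATE Read from $r$ fresh hash functions $h_I$ for all blocks, and one more, $h_*$
\STATE Set $w=\Grow(\{1,\dots,2^\ell\},\emptyset)$
\STATE Set $A=\{z:h_*(z)<\kappa\,w(z)\}$
\IF{$A\ne\emptyset$}
\STATE Return $\str(z)$ for the lexicographically first $z\in A$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For fixed $c$, the population $\Grow(I,c)$ depends only on the hash functions of blocks contained in $I$. In the analysis we regard it as defined for every context, whether or not the call is made. In Algorithm~\ref{alg:grow}, the population $u$, the family $(u_y)_y$ and the function $h_I$ are then independent. We write $p_{I,c}$ for the law of the symbols in $I$ generated by the oracle after the prefix $\str(c)$.

\begin{lemma}\label{lem:grow}
Let $|I|=2^k$. Let $w$ and $w'$ be the outputs of $\Grow(I,c)$ on $p$ and on $q$, with the same hash functions. Then:
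\begin{enumerate}
\item[(a)] $\E\sum_{z:\str(z)=x}w(z)=p_{I,c}(x)$ for every $x$, and $w$ has at most $K$ nonzero entries in expectation.
\item[(b)] $1-\E\sum_z\sqrt{w(z)w'(z)}\le(1+\gamma)^{k+1}H^2(p_{I,c},q_{I,c})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For (a), the identity holds with $v$ in place of $w$: by definition if $k=0$, and by independence and the induction hypothesis otherwise. Lemma~\ref{lem:split}(a) then gives both claims.

For (b), all of $v,v',w,w'$ have expected total weight $1$. So Lemma~\ref{lem:split}(c) gives
\[
1-\E\sum\sqrt{ww'}=\tfrac12\E\sum\big(\sqrt w-\sqrt{w'}\big)^2\le(1+\gamma)\Big(1-\E\sum\sqrt{vv'}\Big).
\]
If $k=0$, the last factor equals $H^2(p_{I,c},q_{I,c})$ and we are done.

Otherwise, let $C=(1+\gamma)^k$. Let $p_1,q_1$ be the laws of the left half, and let $g(x)$ be the squared Hellinger distance between the two laws of the right half when the left half is $x$. Put
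\[
b(x)=\E\sum_{y:\str(y)=x}\sqrt{u(y)u'(y)}.
\]
By (a) and Cauchy--Schwarz, $b(x)\le\sqrt{p_1(x)q_1(x)}$. By independence and the induction hypothesis for $I_R$,
\[
\E\sum\sqrt{vv'}=\sum_y\E\sqrt{u(y)u'(y)}\cdot\E\sum_z\sqrt{u_y(z)u'_y(z)}\ge\sum_xb(x)\big(1-Cg(x)\big).
\]
The induction hypothesis for $I_L$ says that $1-\sum_xb(x)\le CH^2(p_1,q_1)$. Therefore
\[
1-\E\sum\sqrt{vv'}\le C\Big(H^2(p_1,q_1)+\sum_x\sqrt{p_1(x)q_1(x)}\,g(x)\Big)=CH^2(p_{I,c},q_{I,c}),
\]
where the equality is~\eqref{eq:chain}.
\end{proof}

We must also rule out that the expected weight comes from rare, very heavy populations. This is why the context is included in the input of the hash function.

\begin{lemma}\label{lem:second}
Let $|I|=2^k$, and let $Z(I,c)$ be the total weight of $\Grow(I,c)$. Then $\E Z(I,c)^2\le2^{k+1}$, and $Z(I,c)$ and $Z(I,c')$ are uncorrelated for $c\ne c'$.
\end{lemma}

\begin{proof}
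We use induction on $k$. Let $V(c)$ be the total weight of $v$ in the call with context $c$. We first claim that the $V(c)$ are uncorrelated and that $\E V(c)^2\le2^{k+1}-1$.

If $k=0$ then $V(c)=1$. Otherwise $V(c)=\sum_yu(y)Z(I_R,cy)$. Condition on the hash functions inside $I_L$. The variables $Z(I_R,cy)$, over all pairs $(c,y)$, are uncorrelated, with mean $1$ and variance at most $2^k-1$. So the $V(c)$ are conditionally uncorrelated, with conditional means $Z(I_L,c)$. Since $u\le1$, their conditional variances are at most $(2^k-1)Z(I_L,c)$. The induction hypothesis for $I_L$ now gives the claim.

Next condition on all hash functions except $h_I$. The splits for distinct pairs $(c,z)$ are pairwise independent. So the $Z(I,c)$ are conditionally uncorrelated, with conditional means $V(c)$. By Lemma~\ref{lem:split}(b), their conditional variances are at most $V(c)$. Since $\E V(c)=1$, the lemma follows.
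\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Consider one round, and let $Z$ be the total weight of $w$. We have $\E Z=1$ and $\E Z^2\le2^{\ell+1}\le4T$. Given $w$, the events $z\in A$ are pairwise independent, with probabilities $\kappa w(z)$. By inclusion--exclusion,
\begin{equation}\label{eq:accept}
\Pr[A\ne\emptyset]\ge\kappa\,\E Z-\tfrac12\kappa^2\,\E Z^2\ge\kappa(1-\nu).
\end{equation}
By Lemma~\ref{lem:grow}(a), the probability that $A$ contains a label with string $x$ is at most $\kappa p(x)$. The rounds are independent and identically distributed, so dividing by~\eqref{eq:accept} proves (a).

For (b), let $A'$ be the set obtained on input $q$. The outputs agree if $A=A'$ in the first round in which $A\cup A'\ne\emptyset$. So they differ with probability at most
\[
\frac{\Pr[A\ne A']}{\Pr[A\cup A'\ne\emptyset]}\le\frac{\kappa\,\E\sum_z|w(z)-w'(z)|}{\kappa(1-\nu)}.
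\]
By Cauchy--Schwarz and Lemma~\ref{lem:grow}(b),
\[
\E\sum|w-w'|\le\Big(\E\sum\big(\sqrt w-\sqrt{w'}\big)^2\Big)^{1/2}\Big(\E\sum\big(\sqrt w+\sqrt{w'}\big)^2\Big)^{1/2}\le2\sqrt2\,(1+\gamma)^{(\ell+1)/2}H(p,q).
\]
We have $2\sqrt2/(1-\nu)\le4$. Also $\gamma/2=\pi^2\eta/18\le\eta\ln2$, so $(1+\gamma)^{(\ell+1)/2}\le2^{\eta(\ell+1)}\le(4T)^\eta$.

For (c), a call to $\Grow$ makes one call on the left half and, in expectation, at most $K$ calls on the right half. The cost of each right call is independent of whether it is made. Apart from its recursive calls, $\Grow$ handles $O(K^2+|\Sigma|)$ labels in expectation. So a round has expected cost $(K+1)^{\ell+2}\poly(T,|\Sigma|,\log K)$, where $K=e^{6/\sqrt\eta}$. By~\eqref{eq:accept} the expected number of rounds is $O(T/\nu)$, and Wald's identity completes the proof.
\end{proof}

\subsection{An Improved Sampler for Product Distributions}

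For a product distribution the right half does not depend on the left half, so its population needs to be computed only once.

\begin{theorem}[Product distributions]\label{thm:product}
For product distributions on $\Sigma^T$, there is a sampler that satisfies Theorem~\ref{thm:sampler}(a), disagrees on $p$ and $q$ with probability at most $8H(p,q)$, and runs in expected time $\poly(T,|\Sigma|)/\nu$.
\end{theorem}

\begin{proof}
Take $\eta=1/\log_2(4T)$, and change the cap to $\theta=2^{-(\ell+1)}$. Then $K=e^W/\theta=\poly(T)$. Drop the contexts from Algorithm~\ref{alg:grow}. That is, compute $u_L=\Grow(I_L)$ and $u_R=\Grow(I_R)$ once each, set $v(yz)=u_L(y)u_R(z)$, and split $v(z)$ using $h_I(z)$. A round now makes fewer than $4T$ calls, and each handles $O(K^2+|\Sigma|)$ labels in expectation.

The proof of Lemma~\ref{lem:grow} is unchanged. It uses only that each hash value is uniform and that different blocks have independent hash functions.

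In place of Lemma~\ref{lem:second}, let $Z_I$ and $V_I$ be the total weights of $w$ and $v$ at block $I$. Pairwise independence and Lemma~\ref{lem:split}(b) give $\E Z_I^2\le\E V_I^2+\theta\le(1+\theta)\E V_I^2$. Here $V_I=1$ if $I$ has one position, and otherwise $\E V_I^2=\E Z_{I_L}^2\cdot\E Z_{I_R}^2$. There are fewer than $1/\theta$ blocks, so at the root $\E Z^2\le e\le4T$. The rest of the proof of Theorem~\ref{thm:sampler}(a) and (b) applies as written.
\end{proof}

\begin{corollary}[Spherical cubes in polynomial time]\label{cor:round}
There is a randomized map $\Round:\R^d\to\Z^d$, computable in expected time $\poly(d)$, such that for all $x,y\in\R^d$, with the same coins,
\[
\Pr[\Round(x)\ne\Round(y)]\le20\|x-y\|_2 .
\]
It moves each coordinate by less than $1$, and $\Round(x+m)=\Round(x)+m$ for all $m\in\Z^d$.
\end{corollary}

\begin{proof}
Let $p_x$ be the product distribution on $z\in\{0,\frac12\}^d$ in which $z_i$ has probability $\sin^2(\pi(x_i+z_i))$. Draw $z$ from $p_x$ using Theorem~\ref{thm:product} with $\nu=1/4$, and output $\lfloor x+z\rfloor$. This moves each coordinate by less than $1$. It commutes with integer shifts because $p_{x+m}=p_x$.

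Let $\Delta=\|x-y\|_2$. We may assume $\Delta\le1/20$. The curve $t\mapsto(|\sin\pi t|,|\cos\pi t|)$ is $\pi$-Lipschitz, so $H^2(p_x,p_y)\le\pi^2\Delta^2/2$ by~\eqref{eq:chain}. Hence the two shifts $z$ differ with probability at most $8\pi\Delta/\sqrt2\le18\Delta$.

If the shifts agree but the outputs do not, then for some $i$ there is an integer between $x_i+z_i$ and $y_i+z_i$. Under $p_x$, each value of $z_i$ with this property has probability at most $\pi^2(x_i-y_i)^2$. By Theorem~\ref{thm:sampler}(a), this case has probability at most $\frac43\cdot2\pi^2\Delta^2\le2\Delta$.
\end{proof}

\section{Transformations to Replicable Algorithms}\label{sec:transformations}

We now use the sampler to transform private and robust algorithms. From here on we set $\nu=1/4$, so the sampler increases the probability of any event by a factor of at most $4/3$.

\subsection{Private to Replicable}

\begin{definition}[Transparent algorithm]
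An algorithm $\M$ is \emph{transparently $(\eps,\delta)$-DP} with length $T$ if it draws an $(\eps,\delta)$-DP transcript from a distribution $p_S$ on $\Sigma^T$, and outputs a function of that transcript. Both this function and a conditional oracle for $p_S$ must be computable in polynomial time.
\end{definition}

Examples include adaptive compositions of discretized Gaussian and Laplace mechanisms, and of exponential mechanisms over polynomially many candidates. An algorithm that relies on hidden state, such as a secret subsample, need not be transparent.

\begin{theorem}[Private-to-replicable]\label{thm:priv-to-rep}
Let $\M$ be transparently $(\eps,\delta)$-DP with length $T$, on datasets of size $n$, where $\delta\le\eps^2/4$. Let $\eta\in(0,1]$ and $\Lambda=\Lambda_\eta(T)$. There is an algorithm $\A$, whose expected running time is $(2T)^{O(1/\sqrt\eta)}$ times a polynomial, with the following properties.
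\begin{enumerate}
\item[(a)] $\Pr[\A(S)\in E]\le\frac43\Pr[\M(S)\in E]$ for every dataset $S$ and event $E$.
\item[(b)] $\A$ is $\Lambda\eps\sqrt n$-replicable for every $P$.
\item[(c)] For any two datasets that differ in $k$ entries, $\Pr_r[\A(S;r)\ne\A(S';r)]\le\Lambda k\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Generate the transcript by $\Samp(p_S;r)$. Part (a) follows from Theorem~\ref{thm:sampler}(a). By Lemma~\ref{lem:hellinger}(a), $H(p_S,p_{S'})\le\eps$ for neighbors. Theorem~\ref{thm:sampler}(b) then gives (b) by Lemma~\ref{lem:hellinger}(b), and (c) by the triangle inequality.
\end{proof}

Thus a transparent algorithm that needs $n_0+n_1/\eps$ samples at privacy level $\eps$ becomes $\rho$-replicable with $O(n_0+\Lambda^2n_1^2/\rho^2)$ samples. Part (c) complements the private-to-robust theorem of~\cite{DL09,AUZ23}. If $k\ll1/(\Lambda\eps)$ entries are corrupted without knowledge of the coins, then the output usually does not change at all.

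\subsection{Robust to Replicable via Inverse Sensitivity}

The inverse-sensitivity mechanism scores a point $t$ by the number of corruptions needed to bring a robust estimator near $t$. We describe such a score by its sublevel sets. The norm is arbitrary. After a change of basis we may assume that $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$.

\begin{definition}[Convex relaxation]
Let $R\ge\alpha$ and $\tau<1$. A \emph{$(\tau,\beta,\alpha)$-robust relaxation} for $P$ assigns to each dataset closed convex sets $C_0(S)\subseteq\dots\subseteq C_n(S)=B(R)$ such that:
\begin{enumerate}
\item[(i)] $C_j(S)\subseteq C_{j+1}(S')$ for all neighbors $S,S'$ and all $j<n$;
\item[(ii)] with probability at least $1-\beta$ over $S\sim P^n$, the set $C_0(S)$ contains a ball of radius $\alpha$, and $C_{\lfloor\tau n\rfloor}(S)\subseteq B(\mu,2\alpha)$.
\end{enumerate}
It is \emph{efficient} if the sets have polynomial-time separation oracles.
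\end{definition}

Every deterministic $(\tau,\beta,\alpha)$-robust estimator with values in $B(R-\alpha)$ has such a relaxation. For $j<n$, take the closed convex hull of its outputs under $j$ corruptions, and add $B(\alpha)$. Efficiency is a real assumption. It is of the same kind as the assumptions under which~\cite{HKMN23} implement the private mechanism in polynomial time.

\begin{theorem}[Robust-to-replicable, any norm]\label{thm:inv-sens}
Let $\rho,\beta\in(0,1)$, $\eta\in(0,1]$, $T=d\lceil\log_2(2dR/\alpha)\rceil$ and $\Lambda=\Lambda_\eta(T)$. Suppose that we have an efficient $(\tau,\beta,\alpha)$-robust relaxation with
\[
\tau\ge\frac{2\Lambda\big(d\ln(R/\alpha)+\ln(1/\beta)\big)}{\rho\sqrt n}.
\]
Then there is a $(\rho,3\beta,3\alpha)$-replicable estimator that uses $n$ samples and runs in expected time $(2T)^{O(1/\sqrt\eta)}\poly(n,1/\rho,1/\beta)$.
\end{theorem}

\begin{proof}
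Let $\eps=\rho/(\Lambda\sqrt n)$ and $\sigma(S;t)=\min\{j:t\in C_j(S)\}$. Draw $t\in B(R)$ with density proportional to $e^{-\eps\sigma(S;t)/2}$. By (i) this is $\eps$-DP. On the event in (ii), the volume argument of~\cite{AUZ23} gives
\[
\Pr[\|t-\mu\|>2\alpha]\le e^{-\eps\tau n/2}(R/\alpha)^d\le\beta .
\]
Let $p_S$ be the law of the first $T/d$ binary digits of every coordinate of $t$, relative to $[-R,R]$. These $T$ bits specify a cube of side at most $\alpha/d$, whose center is within distance $\alpha$ of $t$.

Let $\xi=\min\{\beta/4,(\rho/(10\Lambda))^2\}$. Lemma~\ref{lem:marginals} in Appendix~\ref{app:marginals} provides a polynomial-time conditional oracle for a distribution $\tilde p_S$. Except with probability $\xi$ over the coins of that oracle, $\TV(\tilde p_S,p_S)\le\xi$. Run $\Samp$ on $\tilde p_S$ with separate coins, and output the center of the resulting cube.

The error exceeds $3\alpha$ with probability at most $\beta+\xi+\frac43(\beta+\xi)\le3\beta$. When the oracle succeeds, $H(\tilde p_S,p_S)\le\sqrt\xi$. So by Lemma~\ref{lem:hellinger} and Theorem~\ref{thm:sampler}(b), two runs disagree with probability at most $2\xi+\Lambda\big(\eps\sqrt{n/2}+2\sqrt\xi\big)\le\rho$.
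\end{proof}

\subsection{A Black-Box Transformation}

In $\ell_2$ we need neither a relaxation nor a bound on the range. The next theorem allows $\tau=0$, so it applies to every estimator, and it preserves whatever robustness the estimator has up to a constant.

\begin{theorem}[Robust-to-replicable, black-box]\label{thm:black-box}
There is a constant $C$ such that the following holds for all $\rho,\beta\in(0,1)$. Let $\A_{\mathrm{rob}}$ be $(\tau,1/10,\alpha)$-robust for $P$ in $\ell_2$, on $n$ samples, and let $m\ge C(d/\rho^2+\ln(1/\beta))$. There is an estimator on $mn$ samples that is $\rho$-replicable and $(\tau/10,\beta,4\alpha)$-robust for $P$. It calls $\A_{\mathrm{rob}}$ $m$ times and takes $\poly(m,d)$ additional time.

If $\mu$ has at most $s\ge1$ nonzero coordinates, the same holds for $m\ge C(s/\rho^2+\ln(1/\beta))$, with $8\alpha$ in place of $4\alpha$.
\end{theorem}

\begin{proof}
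Let $\clip$ be the projection onto $B(4\alpha)$, and let $G_y(t)=t+\clip(y-t)$. The estimator has four steps.
\begin{enumerate}
\item Run $\A_{\mathrm{rob}}$ on $m$ disjoint parts of the data, with independent coins, to get $Y_1,\dots,Y_m$.
\item Let $t_0$ be the first $Y_i$ that is within $2\alpha$ of more than half of these points, or $0$ if there is none.
\item Iterate $t_{j+1}=\frac1m\sum_iG_{Y_i}(t_j)$ for $J=\lceil\log_4(6\sqrt m)\rceil$ steps.
\item Output $g\cdot\Round(t_J/g)$, where $g=\alpha/\sqrt d$. If $\Round$ exceeds $8/\rho$ times the bound on its expected running time, round down instead.
\end{enumerate}

Call $y$ \emph{good} if $\|y-\mu\|_2\le\alpha$, and let $D=B(\mu,3\alpha)$. Each $G_y$ is $1$-Lipschitz, because the identity minus a projection onto a convex set is. It maps $D$ into $B(\mu,7\alpha)$. If $y$ is good, then $G_y$ equals $y$ on all of $D$. Hence any average of the maps $G_y$ that puts mass at least $3/4$ on good points sends $D$ into $D$ and is $\frac14$-Lipschitz there.

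\emph{Robustness.} Each part independently satisfies the guarantee of $\A_{\mathrm{rob}}$ with probability at least $9/10$. Let $F$ be the event that at most $3m/20$ parts fail it. By Hoeffding's inequality, $\Pr[F]\ge1-e^{-m/200}\ge1-\beta$. If $\tau mn/10$ entries are corrupted, then at most $m/10$ parts receive more than $\tau n$ corruptions. So on $F$, at least $3m/4$ of the $Y_i$ are good under every such corruption. Then $t_0$ is within $2\alpha$ of a good point, so $t_0\in D$, and hence $t_J\in D$. Step 4 adds an error of at most $g\sqrt d=\alpha$.

\emph{Replicability.} On uncorrupted data the $Y_i$ are independent and identically distributed. The map $t\mapsto\E\,G_{Y_1}(t)$ is a contraction of $D$, so it has a fixed point $t^*\in D$, which does not depend on the sample or the coins. The vectors $\clip(Y_i-t^*)$ have mean zero and norm at most $4\alpha$. So the norm $\Delta$ of their average satisfies $\E\Delta\le4\alpha/\sqrt m$.

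On $F$ we have $\|t_{j+1}-t^*\|_2\le\frac14\|t_j-t^*\|_2+\Delta$. Therefore
\[
\E\big[\|t_J-t^*\|_2\,\mathbf 1_F\big]\le6\alpha\cdot4^{-J}+\tfrac43\,\E\Delta\le7\alpha/\sqrt m .
\]
By Corollary~\ref{cor:round}, and Markov's inequality for the time limit, two runs disagree with probability at most
\[
2e^{-m/200}+\frac{20}{g}\cdot\frac{14\alpha}{\sqrt m}+\frac\rho4=2e^{-m/200}+280\sqrt{d/m}+\frac\rho4\le\rho .
\]

\emph{The sparse case.} Take $g=\alpha/\sqrt s$, and soft-threshold each coordinate of $t_J$ by $g$ before Step 4. Soft-thresholding is $1$-Lipschitz, so the last display holds with $s$ in place of $d$. It moves $\mu$ by at most $\alpha$, so the thresholded vector is within $4\alpha$ of $\mu$. This vector has at most $s+(3\alpha/g)^2=10s$ nonzero coordinates, and rounding does not move the zeros. The total error is at most $(4+\sqrt{10})\alpha\le8\alpha$.
\end{proof}

\section{Applications}\label{sec:applications}

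\subsection{Mean Estimation}

\begin{corollary}[Mean estimation]\label{cor:mean}
Let $\alpha,\beta,\rho\in(0,1)$. For distributions on $\R^d$ with covariance at most the identity, the mean has polynomial-time estimators that are
\begin{enumerate}
\item[(a)] $(\rho,\beta,\alpha)$-replicable in $\ell_2$, with $O\big(\frac{d^2}{\alpha^2\rho^2}+\frac{d\log(1/\beta)}{\alpha^2}\big)$ samples;
\item[(b)] $(\rho,\rho^2,\alpha)$-replicable in $\ell_\infty$, with $O\big(\frac{d}{\alpha^2\rho^2}\big)$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
The sample mean $\bar S$ satisfies $\E\|\bar S-\mu\|_2^2\le d/n$. For (a), it is therefore $(0,1/10,\alpha/4)$-robust when $n\ge160d/\alpha^2$, and we apply Theorem~\ref{thm:black-box}.

For (b), output $\frac\alpha2\Round(2\bar S/\alpha)$, with the time limit used in Step 4 above. Two runs disagree with probability at most $\frac{40}{\alpha}\sqrt{2d/n}+\rho/4$. The error exceeds $\alpha$ with probability at most $4d/(n\alpha^2)$.
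\end{proof}

Hopkins et al.~\cite{HIKLY24} prove that, for this class and small $\rho$ and $\beta$, every replicable estimator needs $d^2/(\alpha^2\rho^2)$ samples in $\ell_2$, up to logarithmic factors. So (a) is nearly optimal. Since $O(d/\alpha^2)$ samples suffice without replicability, so is the overhead $d/\rho^2$ in Theorem~\ref{thm:black-box}. Replacing the sample mean by a robust mean estimator makes the result robust as well.

\subsection{Linear Regression}

\begin{corollary}[Linear regression]
Let $y=\langle X,\mu\rangle+\zeta$, where $X\sim N(0,I_d)$ and $\zeta\sim N(0,1)$ are independent, and let $\alpha,\rho\in(0,1)$. There is a polynomial-time $(\rho,\rho,\alpha)$-replicable estimator of $\mu$ in $\ell_2$ with $O(d^2/(\alpha^2\rho^2))$ samples. If $\mu$ is $s$-sparse, then $O(s^2\log(2d)/(\alpha^2\rho^2))$ samples suffice.
\end{corollary}

\begin{proof}
With probability $9/10$, least squares has error $\alpha/8$ from $O(d/\alpha^2)$ samples, and the Lasso has error $\alpha/8$ from $O(s\log(2d)/\alpha^2)$ samples~\cite{Wai19}. Apply Theorem~\ref{thm:black-box}.
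\end{proof}

\subsection{Adaptive Statistical Queries}

A statistical query algorithm chooses functions $\psi_1,\dots,\psi_k$ with values in $[0,1]$, each depending on the previous answers, and needs estimates of their means under $P$. Rounding the answers one at a time~\cite{ILPS22} allots a probability $\rho/k$ of disagreement to each, which takes about $k^2/(\alpha^2\rho^2)$ samples for tolerance $\alpha$.

\begin{corollary}[Statistical queries]
Let $\alpha,\rho\in(0,1)$, $\eta\in(0,1]$, and $n\ge2\Lambda_\eta(k)^2\,k/(\alpha^2\rho^2)$. Any polynomial-time algorithm that asks $k$ efficiently computable statistical queries can be simulated $\rho$-replicably from $n$ samples, so that with probability at least $1-2\rho$ every answer has error at most $2\alpha$. The expected running time is $(2k)^{O(1/\sqrt\eta)}$ times a polynomial.
\end{corollary}

\begin{proof}
Fix the coins of the algorithm as part of the shared coins. If the empirical mean of the current query is $\alpha(i+s)$, with $i\in\Z$ and $s\in[0,1)$, answer $\alpha i$ with probability $\cos^2(\pi s/2)$, and $\alpha(i+1)$ otherwise. Let $p_S$ be the law of the $k$ answers. Running the algorithm on a given prefix of answers provides a conditional oracle, and we use the answers $\Samp(p_S;r)$.

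The square root of the law of one answer is $\frac{\pi}{2\alpha}$-Lipschitz in the empirical mean. So by~\eqref{eq:chain}, $H^2(p_S,p_{S'})\le k\pi^2/(8\alpha^2n^2)$ for neighbors. Lemma~\ref{lem:hellinger}(b) and Theorem~\ref{thm:sampler}(b) give $\rho$-replicability.

Every answer is within $\alpha$ of the empirical mean. With probability $1-\rho$, the queries equal those of a second run on an independent sample. Those queries are independent of $S$. By Hoeffding's inequality, their empirical means on $S$ are all within $\alpha$ of their true means, except with probability $2ke^{-2\alpha^2n}\le\rho$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:future}

We showed that correlated sampling can be done efficiently, and nearly without loss, for any distribution with computable next-symbol probabilities. This makes the passage from robustness and privacy to replicability efficient for a wide class of algorithms, and removes the known gap between efficient and optimal replicable mean estimation.

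Beyond product distributions, we obtain either polynomial time with a loss of $T^\eta$, or a constant loss in quasi-polynomial time. We do not know whether a constant loss is possible in polynomial time. Our guarantee is also stated in Hellinger distance, which suits private algorithms but can be as large as the square root of the total variation distance. It would be interesting to compete with the total variation distance on every pair of distributions. Finally, our black-box transformation is specific to $\ell_2$, and we leave open whether an overhead linear in $d$ can be achieved efficiently in every norm.

\appendix

\section{Marginals of the Inverse-Sensitivity Mechanism}\label{app:marginals}

Here we build the conditional oracle used in Theorem~\ref{thm:inv-sens}. We rely on volume estimation in the following form. The ellipsoid method either certifies that the volume is below $\zeta$ or finds a ball inside the set, and in the second case the algorithm of Dyer, Frieze and Kannan applies.

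\begin{fact}[\cite{GLS88,DFK91}]\label{fact:volume}
Let $R\ge1$ and $\xi',\zeta,\chi\in(0,1)$. Given a separation oracle for a closed convex set $C\subseteq[-R,R]^d$, a randomized algorithm outputs $\hat v\ge0$ such that $|\hat v-\operatorname{vol}C|\le\xi'\operatorname{vol}C+\zeta$ with probability at least $1-\chi$. It runs in time $\poly(d,\log R,1/\xi',\log(1/\zeta),\log(1/\chi))$.
\end{fact}

\begin{lemma}\label{lem:marginals}
Let $p_S$ be as in the proof of Theorem~\ref{thm:inv-sens}, and let $\xi\in(0,1)$. There is an algorithm with running time $\poly(n,T,1/\xi)$ which, for each fixing of its coins, is a conditional oracle for a distribution $\tilde p_S$ on $\{0,1\}^T$. For every $S$, we have $\TV(\tilde p_S,p_S)\le\xi$ with probability at least $1-\xi$ over the coins.
\end{lemma}

\begin{proof}
Rescale so that $\alpha=1$. A prefix $x$ specifies a box $Q_x$, whose unnormalized mass is
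\[
M(x)=\int_{Q_x\cap B(R)}e^{-\eps\sigma(S;t)/2}\,dt=\sum_{j=0}^na_j\operatorname{vol}\big(C_j(S)\cap Q_x\big).
\]
Here $a_j=e^{-\eps j/2}-e^{-\eps(j+1)/2}$ for $j<n$, and $a_n=e^{-\eps n/2}$. These coefficients are nonnegative and sum to $1$. The total mass is at least $M_0=e^{-\eps n/2}(2R/d)^d$.

Estimate each volume by Fact~\ref{fact:volume}, always with the same coins, and with
\[
\xi'=\frac{\xi}{2T},\qquad\zeta=\frac{\xi\min\{M_0,1\}}{2^{T+2}},\qquad\chi=\frac{\xi}{(n+1)2^{T+1}}.
\]
By a union bound over all prefixes and all $j$, with probability at least $1-\xi$ the resulting estimates satisfy $|\tilde M(x)-M(x)|\le\xi'M(x)+\zeta$ for every $x$.

Let $\tilde p_S(a\mid x)$ be proportional to $\tilde M(xa)$ for $a\in\{0,1\}$, and uniform if both estimates vanish. On the event above,
\[
M(x)\cdot\TV\big(\tilde p_S(\cdot\mid x),p_S(\cdot\mid x)\big)\le\sum_a|\tilde M(xa)-M(xa)|\le\xi'M(x)+2\zeta .
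\]
Couple the two distributions one bit at a time. Summing over prefixes and dividing by the total mass gives $\TV(\tilde p_S,p_S)\le T\xi'+2^{T+1}\zeta/M_0\le\xi$.
\end{proof}

\end{document}
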